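\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{hypothesis}{Gap-ETH}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\tr}{tr}
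\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sig}{sig}

\title{Stochastic Gradient Ascent Is an Optimal Global Adversary for Noise-Smoothed Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein distributionally robust optimization (DRO) requires the global maximum of a nonconcave function at every data point. Sinkhorn DRO avoids this maximization by reweighting noisy copies of the data, which makes it conservative. We show that the noise alone makes the maximization solvable. Suppose the loss is averaged over noise of level $\sigma$, perturbations have norm at most $R$, and stochastic gradients have second moment at most $S^2$. Then $J$ steps of ordinary projected stochastic gradient ascent come within $6RS/\sqrt J$ of the \emph{global} maximum with probability at least $\frac14\exp(-6JR^2/\sigma^2)$. This holds in every dimension, for every convex threat set or transport cost, without concavity. With restarts, the inner problem is solved to accuracy $\eps$ at cost $\exp(O(R^4S^2/(\sigma^2\eps^2)))$ up to polynomial factors. For a quadratic penalty of any fixed strength the cost is polynomial in $1/\eps$. Under the Gap Exponential Time Hypothesis, no algorithm improves the first exponent by more than a constant factor, for $\ell_p$ attacks with $p>2$ or for nonnegative $\ell_2$ attacks. Under the same hypothesis, no algorithm whose cost is polynomial in that of Sinkhorn DRO can remove its worst-case conservatism.
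\end{abstract}

\noindent\textbf{Keywords:} Distributionally Robust Optimization; Adversarial Robustness; Global Optimization; Stochastic Gradient Method; Computational Lower Bounds.

\section{Introduction}

A model fitted to one data distribution can fail when the test inputs are slightly displaced. Distributionally robust optimization (DRO) guards against this by training on the worst distribution near the nominal one. When nearness is measured by a transport cost, the adversary may move data outside the observed support, and the resulting Wasserstein DRO problem contains adversarial training as a special case \citep{madry,sinha}.

The obstacle is the inner problem. At each data point, one must maximize the loss over perturbations of the input, and this function is rarely concave. Practitioners run projected gradient ascent from several starting points. \citet{madry} conjectured from experiments that this attack is universal among first-order adversaries. The standard guarantee needs a transport penalty so strong that the inner problem becomes concave \citep{sinha}, and such a penalty leaves little robustness \citep{brenier}.

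Sinkhorn DRO \citep{wang21,azizian23} replaces the maximization by sampling. It draws noisy copies of each data point and gives more weight to those with a large loss. \citet{yang} extend this approach to $f$-divergences and to nonconvex unbounded losses, with a sample complexity that does not depend on the dimension. They train on Gaussian copies of the data and then measure robustness against projected gradient attacks. Their objective, however, lets the adversary reshape the noise, while an attacker can only shift the input. The first adversary can be far stronger than the second.

This leaves two questions. \emph{At the same noise level, can one train against the true worst-case shift with dimension-free complexity? If so, what is the least possible cost?} We answer both. The algorithm turns out to be the usual stochastic gradient attack, and its success comes from its sampling noise.

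\subsection{Summary of Contributions}
\begin{itemize}
\item We prove that stochastic gradient ascent on a noise-smoothed loss attains the accuracy known for concave problems, measured against the global maximum, with a probability that does not depend on the dimension (Theorem~\ref{thm:main}). The theorem covers every convex cost and every step-size schedule. For strongly convex costs, the probability is inverse polynomial in the number of steps, however weak the penalty is (Theorem~\ref{thm:strong}).

\item Restarts turn this into a global inner solver. Nested stochastic gradient descent (SGD) then solves Wasserstein DRO for the smoothed loss, with no entropic term and no concavity assumption. Its oracle complexity is independent of the data size, the data dimension and the parameter dimension (Theorem~\ref{thm:train}).

\item We prove a matching lower bound on the running time of all algorithms under the Gap Exponential Time Hypothesis (Gap-ETH). The optimal exponent is $\Theta(R^4S^2/(\sigma^2\eps^2))$ for every $\ell_p$ ball with $p>2$ and for the nonnegative part of the $\ell_2$ ball (Theorem~\ref{thm:lower}).

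\item We show that Sinkhorn DRO cannot be improved cheaply. For losses in $[0,1]$, its sampling cost is about $N=e^{R^2/(2\sigma^2)}$, and our solver reaches any fixed accuracy at cost $N^{O(\log N)}$. Under Gap-ETH, no method of cost $N^{O(1)}$ beats the Sinkhorn bound in the worst case, even for models that are robust to every shift (Theorem~\ref{thm:sinkhorn}).
\end{itemize}

\section{Related Work}

\textsl{\textbf{Wasserstein and Sinkhorn DRO.}} Duality for Wasserstein DRO is treated by \citet{blanchet}. Entropic and $f$-divergence regularizations are developed by \citet{wang21}, \citet{azizian23}, \citet{wang24} and \citet{yang}. \citet{liu} and \citet{le} also replace the inner maximum by a smooth surrogate. We keep the maximum and average the loss instead.

\textsl{\textbf{Randomized Smoothing.}} \citet{cohen} bound the effect of a shift on a Gaussian-smoothed model through its mean at the clean input. \citet{dvijotham} express such bounds with $f$-divergences, and \citet{levine} and \citet{zhangfrank} add derivative information. These certificates can be far from the true worst case. Gradient ascent on sampled noise is the standard attack on randomized models \citep{athalye}, and \citet{salman} use it for adversarial training of smoothed classifiers. The algorithms analyzed here are essentially theirs. We know of no earlier dimension-free global guarantee for them.

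\textsl{\textbf{Global Optimization with Noise.}} Worst-case guarantees for Langevin dynamics are exponential in the dimension \citep{raginsky}. \citet{azizian25} describe the global convergence time of SGD through large deviations, with an exponent that depends on the landscape. We also use the change of measure familiar from that theory, and we obtain an explicit bound for all landscapes. \citet{dmn} and \citet{dkktz} find low-dimensional subspaces that capture a bounded function under Gaussian noise, in order to test and learn low-dimensional models. Our method constructs no subspace. Its error bound has the form of the last-iterate bounds for convex problems of \citet{zamani} and \citet{defazio}, from whom we take the linearly decaying steps.

\textsl{\textbf{Quasi-Polynomial Complexity.}} Guessing a short sample from an optimal solution is the idea behind the algorithm of \citet{lmm} for approximate equilibria. Our upper bound shows that SGD makes such a guess unaided. Our lower bounds are Gaussian analogues of birthday repetition \citep{aim}, in which a verifier checks a long witness from little information.

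\section{Notations}

We write $\zeta\sim\mathbb P$ for a nominal data point in $\R^d$, $\delta\in\R^d$ for a perturbation, and $x$ for the model parameter, which lies in a closed convex set $\cX$. Labels are not perturbed and are omitted. The noise is $Z\sim\nu$, and $\nu_u$ is the law of $u+Z$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We set $\prox_{\alpha c}(v)=\arg\min_\delta\{c(\delta)+\|\delta-v\|^2/(2\alpha)\}$. This map is nonexpansive for closed convex $c$, and it is the projection when $c$ is an indicator. All functions are Borel, $\sgn0=1$, and $C$ denotes an absolute constant that may change from line to line.

\section{Nonconvex DRO with a Noise-Smoothed Loss}

\subsection{Problem Formulation}

Given a loss $\ell(x;\xi)$, define its smoothed version $\bar\ell(x;\xi)=\E\,\ell(x;\xi+Z)$. This is the expected loss of a model that adds noise to its input before predicting. Let $c:\R^d\to[0,\infty]$ be convex and lower semicontinuous with $c(0)=0$, and let $\cC=\{c<\infty\}$. We study
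\begin{equation}\label{eq:primal}
\min_{x\in\cX}\Phi(x),\qquad
\Phi(x)=\sup_{\mathbb Q}\big\{\E_{\xi\sim\mathbb Q}\,\bar\ell(x;\xi)-W_c(\mathbb P,\mathbb Q)\big\}.
\end{equation}
Here $W_c(\mathbb P,\mathbb Q)$ is the infimum of $\E\,c(\xi-\zeta)$ over couplings of $\mathbb P$ and $\mathbb Q$, and the supremum runs over distributions for which it is finite.

\begin{example}
If $c$ is zero on a compact convex set $\cC\ni0$ and infinite outside, then \eqref{eq:primal} is adversarial training with threat set $\cC$. This includes $\ell_p$ balls for $p\ge1$ and their intersections with a box of valid pixel values.
\end{example}

\begin{example}
If $c(\delta)=\frac\mu2\|\delta\|^2$, then \eqref{eq:primal} is DRO regularized by the squared $2$-Wasserstein distance. A smaller $\mu$ gives a stronger adversary.
\end{example}

\subsection{Dual Formulation and the Sinkhorn Relaxation}

Under Assumption~\ref{as:inner} below, and when $\bar\ell(x;\cdot)$ is $\mathbb P$-integrable, the objective has the well-known form \citep{blanchet,sinha}
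\begin{equation}\label{eq:dual}
\Phi(x)=\E_{\zeta\sim\mathbb P}\max_\delta F_{x,\zeta}(\delta),\qquad
F_{x,\zeta}(\delta)=\bar\ell(x;\zeta+\delta)-c(\delta).
\end{equation}
Indeed, every coupling has value at most the right side, and moving each $\zeta$ by a measurable maximizer attains it.

With the reference measure centered at the data point, the inner value of generalized Sinkhorn DRO is
\begin{equation}\label{eq:sinkhorn}
\Psi_\zeta(x)=\sup_{Q}\big\{\E_{\xi\sim Q}\,\ell(x;\xi)-\tau D_f(Q|\nu_\zeta)\big\},
\qquad D_f(Q|\nu_\zeta)=\E_{\nu_\zeta}f\Big(\frac{dQ}{d\nu_\zeta}\Big).
\end{equation}
This is the objective of \citet{yang} with zero ground cost. For the KL divergence and Gaussian noise, a quadratic ground cost can be absorbed into $\nu$, and $\Psi_\zeta=\tau\log\E\,e^{\ell(x;\zeta+Z)/\tau}$. Taking $Q=\nu_{\zeta+\delta}$ gives
\begin{equation}\label{eq:relax}
\bar\ell(x;\zeta+\delta)-\tau D_f(\nu_\delta|\nu)\le\Psi_\zeta(x)\qquad\text{for every }\delta.
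\end{equation}
Thus Sinkhorn DRO is a relaxation of \eqref{eq:dual}. For KL and $\nu=\cN(0,\sigma^2I)$, it relaxes the problem with $c(\delta)=\tau\|\delta\|^2/(2\sigma^2)$. If $0\le\ell\le1$, the useful shifts have norm at most $R$, where $R^2/(2\sigma^2)=1/\tau$. The relative variance of $e^{\ell/\tau}$, which sets the sampling cost of the relaxation, is then at most $N=e^{R^2/(2\sigma^2)}$.

\section{Solving the Inner Problem Globally via SGD}\label{sec:inner}

In this section we fix $x$ and $\zeta$, and write $\phi(\delta)=\bar\ell(x;\zeta+\delta)$, $F=\phi-c$ and $F^*=\max F$.

\begin{assumption}\label{as:inner}
There are $\sigma,S,V,R>0$, independent of $x$ and $\zeta$, such that:
\begin{itemize}
\item $\KL(\nu_u|\nu_v)\le\|u-v\|^2/(2\sigma^2)$ for all $u,v\in\R^d$.
\item The function $\phi$ is differentiable. An oracle queried at $\xi$ returns a vector $g(\xi)$, possibly using fresh randomness, and for every $\delta\in\cC$,
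\[
\E\,g(\zeta+\delta+Z)=\nabla\phi(\delta),\quad
\E\|g(\zeta+\delta+Z)\|^2\le S^2,\quad
\Var\ell(x;\zeta+\delta+Z)\le V^2.
\]
\item $c(\delta)\ge S\|\delta\|$ whenever $\|\delta\|>R$.
\end{itemize}
\end{assumption}

The function $\phi$ is then $S$-Lipschitz on $\cC$. Hence $F$ has a maximizer of norm at most $R$, and $F^*-F(0)\le RS$.

\begin{remark}\label{rem:oracle}
The first item holds for $\nu=\cN(0,\sigma^2I)$. The third holds for a threat set of Euclidean radius $R$, and with $R=2S/\mu$ for a $\mu$-strongly convex cost. For a differentiable loss that is $S$-Lipschitz in its input, take $g=\nabla_\xi\ell$. The loss may be unbounded.

Input gradients are not needed if $0\le\ell\le B$ and the noise is Gaussian, even when $\ell$ is discontinuous. Split the noise into two independent $\cN(0,\sigma^2I/2)$ halves. Use the first as $Z$, and use independent copies $Z_i'$ of the second in
\[
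g(\xi)=\frac2{d\sigma^2}\sum_{i=1}^d\ell(x;\xi+Z_i')Z_i'.
\]
By Gaussian integration by parts, this is unbiased for $\nabla_\xi\E\,\ell(x;\xi+Z_1')$. Its squared mean and its variance are each at most $2B^2/\sigma^2$. Our results therefore apply with $S=2B/\sigma$, $V=B$ and noise level $\sigma/\sqrt2$, at $d$ loss evaluations per oracle call.
\end{remark}

\begin{algorithm}[ht]
\caption{Projected stochastic gradient ascent}\label{alg:inner}
\begin{algorithmic}
\STATE \textbf{Input:} step sizes $\alpha_0,\dots,\alpha_{J-1}>0$. Set $\delta_0=0$.
\FOR{$j=0,\dots,J-1$}
\STATE Draw $Z_j\sim\nu$ and query $g_j=g(\zeta+\delta_j+Z_j)$.
\STATE Set $\delta_{j+1}=\prox_{\alpha_jc}(\delta_j+\alpha_jg_j)$.
\ENDFOR
\STATE \textbf{Output:} $\delta_1,\dots,\delta_J$.
\end{algorithmic}
\end{algorithm}

Our main result bounds the chance that one run of Algorithm~\ref{alg:inner} ends near the global maximum value (the proof is in Appendix~\ref{app:main}).

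\begin{theorem}[Global optimality with dimension-free probability]\label{thm:main}
Let Assumption~\ref{as:inner} hold. For any step sizes, put $\Gamma_j=\sum_{i=j}^{J-1}\alpha_i$ and
\[
\cE=\frac{R^2}{2\Gamma_0}+\frac{S^2}2\sum_{j=0}^{J-2}\frac{\alpha_j^2}{\Gamma_{j+1}}+2\alpha_{J-1}S^2.
\]
Then
\[
\Pr\big(F(\delta_J)\ge F^*-2\cE\big)\ge\frac14\exp\Big(-\frac{2\cE}{\sigma^2}\sum_{j=0}^{J-1}\Gamma_j\Big).
\]
In particular, the steps $\alpha_j=(J-j)R/(SJ^{3/2})$ give
\begin{equation}\label{eq:main}
\Pr\Big(F(\delta_J)\ge F^*-\frac{6RS}{\sqrt J}\Big)\ge\frac14\exp\Big(-\frac{6JR^2}{\sigma^2}\Big).
\end{equation}
\end{theorem}

\begin{remark}[Technical Novelty]
The oracle sees the noisy point and not its center. A sample drawn around the current iterate could therefore have been drawn around another point $u_j$, at a cost in relative entropy of $\|u_j-\delta_j\|^2/(2\sigma^2)$. We choose $u_j$ as a \emph{global} maximizer of $F(u)-\|u-\delta_j\|^2/(2\Gamma_j)$. Its optimality condition says that a step with the gradient at $u_j$ moves the iterate toward $u_j$. This replaces concavity. The points $u_j$ appear only in the proof, and no dimension factor arises because the noise is never added to the iterate.
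\end{remark}

\begin{remark}
The sampling noise is essential. Take $\ell=-\cos\xi_1$, $\zeta=0$, standard Gaussian noise, and the unit ball as threat set. Exact gradient ascent started at zero stays at the global \emph{minimum}. A uniformly random start has first coordinate of order $d^{-1/2}$, and each exact step multiplies its magnitude by at most $1+\alpha_j$. For any schedule that does not depend on $d$, the chance of approaching the maximum then tends to zero as $d\to\infty$.
\end{remark}

For strongly convex costs, the probability decays only polynomially in $J$ (Appendix~\ref{app:strong}).

\begin{theorem}[Strongly convex costs]\label{thm:strong}
Let Assumption~\ref{as:inner} hold, let $c$ be $\mu$-strongly convex, and put $\kappa=S/(\mu\sigma)$. The steps $\alpha_j=1/(\mu(j+1))$ give
\[
\Pr\Big(\max_{1\le j\le J}F(\delta_j)\ge F^*-\frac{10S^2}{\mu\sqrt J}\Big)\ge\frac14(eJ)^{-\kappa^2}.
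\]
\end{theorem}

Gaussian smoothing makes an $S$-Lipschitz loss $(S/\sigma)$-smooth, so the concavity argument of \citet{sinha} covers $\kappa<1$. Theorem~\ref{thm:strong} holds for every $\kappa$.

\section{Algorithm Design and Convergence Analysis}

\subsection{A Global Inner Solver via Restarts}

Fix $0<\eps\le RS$. Choose $J$ so that the error in \eqref{eq:main} or in Theorem~\ref{thm:strong} is at most $\eps/3$, and let $\pi$ be the corresponding probability bound. Run Algorithm~\ref{alg:inner} independently $K=\lceil\pi^{-1}\log(3RS/\eps)\rceil$ times. The iterates and the origin form $M=KJ+1$ candidates. Estimate $F$ at each candidate from $\lceil36MV^2/\eps^2\rceil$ fresh loss values, and return the candidate $\hat\delta$ with the largest estimate.

\begin{corollary}[Complexity of the inner solver]\label{cor:restart}
Under Assumption~\ref{as:inner}, $\E[F^*-F(\hat\delta)]\le\eps$. The number of oracle calls and loss evaluations is at most
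\begin{equation}\label{eq:cost}
\mathsf N(\eps)=\Big(1+\frac{V^2}{\eps^2}\Big)\Big(\frac{2RS}\eps\Big)^{C}\exp\Big(\frac{CR^4S^2}{\sigma^2\eps^2}\Big).
\end{equation}
If $c$ is $\mu$-strongly convex and $R=2S/\mu$, one may instead take
$\mathsf N(\eps)=(1+V^2/\eps^2)(2RS/\eps)^{C(1+\kappa^2)}$.
\end{corollary}

The proof is in Appendix~\ref{app:train}. Each call is accompanied by $O(d)$ arithmetic operations and at most one proximal step or evaluation of $c$, so \eqref{eq:cost} also governs the running time. For losses in $[0,1]$ and Gaussian noise, Remark~\ref{rem:oracle} makes the exponent $C(R/\sigma)^4/\eps^2$. At fixed accuracy and $R\ge\sigma$, the cost is $d\cdot N^{O(\log N)}$ loss evaluations.

\subsection{Nested SGD and Its Convergence Analysis}

For the outer problem, we use the conditions on the parameter adopted by \citet{yang}.

\begin{assumption}\label{as:outer}
For every $\xi$, $\ell(\cdot;\xi)$ is $G$-Lipschitz and $L$-smooth. Each $\bar\ell(x;\cdot)$ is $\mathbb P$-integrable, and $\Phi(x_0)-\inf_\cX\Phi\le\Delta$.
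\end{assumption}

\begin{algorithm}[ht]
\caption{Nested SGD for problem \eqref{eq:primal}}\label{alg:outer}
\begin{algorithmic}
\STATE \textbf{Input:} $x_0\in\cX$; horizon $T$; step size $\gamma$; inner accuracy $\tilde\eps$.
\FOR{$t=0,\dots,T-1$}
\STATE Draw $\zeta\sim\mathbb P$.
\STATE Compute $\hat\delta$ for $F_{x_t,\zeta}$ with accuracy $\min\{\tilde\eps,RS\}$ by Corollary~\ref{cor:restart}.
\STATE Draw $Z\sim\nu$ and set $x_{t+1}=\Pi_\cX\big(x_t-\gamma\nabla_x\ell(x_t;\zeta+\hat\delta+Z)\big)$.
\ENDFOR
\STATE \textbf{Output:} $x_{\tilde t}$, with $\tilde t$ uniform on $\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

The objective $\Phi$ is $L$-weakly convex and may be nonsmooth. As in \citet{davis}, we measure stationarity by the gradient of the Moreau envelope $\Phi_*(x)=\min_{y\in\cX}\{\Phi(y)+L\|y-x\|^2\}$ (the proof is in Appendix~\ref{app:train}).

\begin{theorem}[Convergence of Algorithm~\ref{alg:outer}]\label{thm:train}
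Let Assumptions~\ref{as:inner} and~\ref{as:outer} hold. Algorithm~\ref{alg:outer} uses $T$ data points, $T$ parameter gradients and $T$ inner solves.
\begin{enumerate}
\item[(i)] If $\gamma=\eps^2/(6LG^2)$, $\tilde\eps=\eps^2/(12L)$ and $T\ge36LG^2\Delta\eps^{-4}$, then $\E\|\nabla\Phi_*(x_{\tilde t})\|^2\le\eps^2$.
\item[(ii)] Suppose $\ell$ is convex in $x$ and $\cX$ has diameter $D$. If $T\ge4G^2D^2\eps^{-2}$, $\gamma=D/(G\sqrt T)$ and $\tilde\eps=\eps/2$, then $\E\,\Phi(x_{\tilde t})\le\min_\cX\Phi+\eps$.
\end{enumerate}
\end{theorem}

For a quadratic cost, the total oracle complexity in either part is $\eps^{-O(1+\kappa^2)}$ as $\eps\to0$. The regularized Wasserstein problem therefore has polynomial, dimension-free complexity for every fixed penalty and noise level.

\section{Lower Bounds}

The bounds in this section apply to all randomized algorithms, including those that read a formula for the loss. We take $\nu=\cN(0,I)$ and $\zeta=0$, and rely on the randomized form of the following hypothesis \citep{dinur,manurangsi}.

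\begin{hypothesis}
There are $a_0,\eta_0,D_0>0$ such that no randomized algorithm with running time $O(2^{a_0n})$ solves the following problem with probability $2/3$. Given a 3-CNF formula with $n$ variables and at most $D_0n$ clauses, decide whether it is satisfiable or every assignment violates at least an $\eta_0$ fraction of its clauses.
\end{hypothesis}

\subsection{Optimality of Stochastic Gradient Ascent}

Consider the following threat sets, each of Euclidean radius $R$:
\[
\cC_p=\{\delta:\|\delta\|_p\le Rd^{1/p-1/2}\}\quad(2<p\le\infty),\qquad
\cC_2^+=\{\delta\ge0:\|\delta\|\le R\}.
\]
The last set describes an $\ell_2$ attack on pixels that are already at their lowest value.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Assume Gap-ETH and fix one of these families of threat sets. There are $a,a'>0$ with the following property. Let $R=R(d)\in[1,\sqrt d]$ be computable in time polynomial in $d$, and put $\eps=aR^2/\sqrt d$. For explicit losses satisfying Assumption~\ref{as:inner} with $\sigma=1$ and $S=V=3$, no algorithm with running time $O(\exp(a'R^4/\eps^2))$ finds an $\eps$-maximizer of $F$ with probability $2/3$.

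If $R\le d^{1/4}$, this remains true for losses in $[0,1]$. It then also holds for finding an $\eps$-minimizer of $\Phi$, with one data point and a loss that is affine in $x\in[0,1]$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The choice $R=1$ covers a fixed radius with $\eps\to0$, and $R=d^{1/4}$ covers a fixed accuracy with $R\to\infty$. So the exponent in \eqref{eq:cost} is optimal in both parameters. The factor $\kappa^2$ in the strongly convex exponent is also necessary. Adding $\frac\mu2\|\delta\|^2$ with $\mu=\eps/R^2$ to the cost of these instances changes $F$ by at most $\eps/2$ and gives $\kappa^2=\Theta(d)$.

\subsection{Optimality of the Sinkhorn Relaxation}

The next theorem covers every threat set between the cube and the Euclidean ball, including the ball itself. It and its corollary are proved in Appendix~\ref{app:sinkhorn}.

\begin{theorem}[Hardness beyond the Sinkhorn radius]\label{thm:sinkhorn}
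Assume Gap-ETH and fix $\eta\in(0,1/2)$. There is $a>0$ such that no algorithm with running time $O(\exp(aR^{8/3}))$ solves the following problem with probability $2/3$. The input is a number $R$ and a loss $\ell:\R^d\to\{0,1\}$, where $d=O(R^{8/3})$. The loss is a Boolean combination of five polynomial inequalities of degree at most four, and $|\log\E\,\ell(Z)+R^2/2|\le R$. The task is to distinguish two cases:
\begin{itemize}
\item \emph{Attackable:} $\phi(\delta)\ge1-\eta$ for some $\delta$ with $\|\delta\|_\infty\le(1+\eta)R/\sqrt d$.
\item \emph{Robust:} $\phi(\delta)\le\eta$ for every $\delta\in\R^d$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:sinkhorn}
Put $N=e^{R^2/2}$. On these instances, as $R\to\infty$:
\begin{enumerate}
\item[(i)] With $f(t)=(t-N^{1-\eta})_+$ and $\tau=1$, the bound \eqref{eq:relax} certifies $\phi(\delta)=o(1)$ for all $\|\delta\|\le(1-\eta)R$.
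\item[(ii)] Fix $s\in(5\eta,1)$. With the KL divergence and $\tau=2(1-s)/R^2$, the Sinkhorn value is $s+o(1)$ in both cases. The Wasserstein value $\sup_\delta\{\phi(\delta)-\tau\|\delta\|^2/2\}$ is at least $s-4\eta$ in the attackable case and at most $\eta$ in the robust case.
\end{enumerate}
\end{corollary}

Both Sinkhorn bounds depend only on $\E\,\ell(Z)$ and need $N^{O(1)}$ samples. Extending the certified radius from $(1-\eta)R$ to $(1+\eta)R$, or lowering the certified value from $s$ to below $s-4\eta$, takes time $N^{\Omega((\log N)^{1/3})}$ in the worst case.

\section{Conclusion}

Averaging the loss over input noise removes the dimension from the inner problem of Wasserstein DRO. Stochastic gradient ascent with restarts solves that problem globally. Under Gap-ETH its exponent is optimal, and the Sinkhorn relaxation cannot be improved in the worst case at comparable cost.

The results have three limits. They concern the model that keeps its input noise at test time. They are informative only when $R/\sigma$ is moderate, and their constants are too large to justify the small numbers of restarts used in practice. Finally, for the Euclidean ball without sign constraints we do not determine the exponent. For bounded losses and fixed accuracy, it lies between $(R/\sigma)^{8/3}$ and $(R/\sigma)^4$.

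\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $u_j\in\cC$ be a Borel function of $\delta_j$. The \emph{guided run} follows Algorithm~\ref{alg:inner}, except that it queries the oracle at $\zeta+u_j+Z_j$. We write $\tE$ for expectation in the guided run, and $\tE_j$ for its conditional expectation given the past before step $j$.

\begin{lemma}[Change of measure]\label{lem:change}
Let $H\ge0$ be a function of the iterates. If $\tE H\le h$ and $\sum_{j<J}\tE\|u_j-\delta_j\|^2\le\sigma^2\Lambda$, then the actual run satisfies $\Pr(H\le2h)\ge\frac14e^{-\Lambda}$.
\end{lemma}

\begin{proof}
Consider the sequence of query points and oracle answers. In both runs, the iterates are the same functions of this sequence, and an answer has the same law given its query point. Given the past, the next query point has law $\nu_{\zeta+u_j}$ in the guided run and $\nu_{\zeta+\delta_j}$ in the actual run. By the chain rule and Assumption~\ref{as:inner}, the relative entropy of the guided law with respect to the actual law is at most $\Lambda/2$.

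Let $q$ and $p$ be the probabilities of $\{H\le2h\}$ in the guided and actual runs. Markov's inequality gives $q\ge1/2$. By data processing,
\[
\frac\Lambda2\ge q\log\frac qp+(1-q)\log\frac{1-q}{1-p}\ge\frac12\log\frac1p-\log2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define
\[
D_j=\min_u\Big\{F^*-F(u)+\frac{\|u-\delta_j\|^2}{2\Gamma_j}\Big\}.
\]
The function in braces is lower semicontinuous and coercive in $u$ and continuous in $\delta_j$. It therefore has a minimizer $u_j\in\cC$ that depends measurably on $\delta_j$. We analyze the run guided by these points, and set $\Gamma_J=0$.

\emph{Step 1: contraction toward the guide.} Since $\phi$ is differentiable and $c$ is convex, optimality of $u_j$ gives
\[
n_j:=\nabla\phi(u_j)-\frac{u_j-\delta_j}{\Gamma_j}\in\partial c(u_j).
\]
Hence $u_j=\prox_{\alpha_jc}(u_j+\alpha_jn_j)$. By nonexpansiveness,
\[
\|\delta_{j+1}-u_j\|\le\|\delta_j+\alpha_jg_j-u_j-\alpha_jn_j\|
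=\Big\|\frac{\Gamma_{j+1}}{\Gamma_j}(\delta_j-u_j)+\alpha_j\big(g_j-\nabla\phi(u_j)\big)\Big\|.
\]
In the guided run, $g_j$ has conditional mean $\nabla\phi(u_j)$ and conditional second moment at most $S^2$. Therefore
\begin{equation}\label{eq:contract}
\tE_j\|\delta_{j+1}-u_j\|^2\le\frac{\Gamma_{j+1}^2}{\Gamma_j^2}\|\delta_j-u_j\|^2+\alpha_j^2S^2.
\end{equation}

\emph{Step 2: the potential stays small.} For $j\le J-2$, substitute $u=u_j$ in the definition of $D_{j+1}$. By \eqref{eq:contract} and $\Gamma_{j+1}\le\Gamma_j$,
\[
\tE_jD_{j+1}\le F^*-F(u_j)+\frac{\Gamma_{j+1}}{\Gamma_j}\cdot\frac{\|u_j-\delta_j\|^2}{2\Gamma_j}+\frac{\alpha_j^2S^2}{2\Gamma_{j+1}}
\le D_j+\frac{\alpha_j^2S^2}{2\Gamma_{j+1}}.
\]
Substituting a global maximizer of norm at most $R$ gives $D_0\le R^2/(2\Gamma_0)$. Thus, for all $j\le J-1$,
\begin{equation}\label{eq:potential}
\tE D_j\le\cE-2\alpha_{J-1}S^2,\qquad
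\tE\|u_j-\delta_j\|^2\le2\Gamma_j\tE D_j\le2\Gamma_j\cE.
\end{equation}

\emph{Step 3: the last iterate.} Let $j=J-1$, so that $\Gamma_j=\alpha_j$. The point $\delta_J$ minimizes $c(\delta)-\langle g_j,\delta\rangle+\|\delta-\delta_j\|^2/(2\alpha_j)$. Comparing it with $u_j$ gives
\[
c(\delta_J)\le c(u_j)+\|g_j\|\,\|\delta_J-u_j\|+\frac{\|u_j-\delta_j\|^2}{2\Gamma_j}.
\]
Since $\phi$ is $S$-Lipschitz on $\cC$, it follows that
\[
F^*-F(\delta_J)\le D_j+(S+\|g_j\|)\|\delta_J-u_j\|.
\]
By \eqref{eq:contract}, $\tE\|\delta_J-u_j\|^2\le\alpha_j^2S^2$. Cauchy--Schwarz and \eqref{eq:potential} now give $\tE[F^*-F(\delta_J)]\le\cE$. Lemma~\ref{lem:change} with $\Lambda=2\cE\sigma^{-2}\sum_j\Gamma_j$ proves the first claim.

\emph{Step 4: linear decay.} Let $\alpha=R/(SJ^{3/2})$ and $n=J-j$, so that $\alpha_j=\alpha n$ and $\Gamma_j=\alpha n(n+1)/2$. For $n\ge2$ we have $\alpha_j^2/\Gamma_{j+1}=2\alpha n/(n-1)\le4\alpha$. Hence
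\[
\cE\le\frac{R^2}{\alpha J^2}+2\alpha S^2J=\frac{3RS}{\sqrt J},\qquad
\sum_j\Gamma_j\le\alpha J^3=\frac{RJ^{3/2}}S.
\]
These two bounds give \eqref{eq:main}.
\end{proof}

\section{Proof of Theorem~\ref{thm:strong}}\label{app:strong}

Guide the run by a fixed global maximizer $u_j=\delta^*$, and put $v_j=\tE\|\delta_j-\delta^*\|^2$. We have $\nabla\phi(\delta^*)\in\partial c(\delta^*)$ and $0\in\partial c(0)$. Strong convexity therefore gives $v_0\le S^2/\mu^2$.

Moreover, $\delta^*=\prox_{\alpha_jc}(\delta^*+\alpha_j\nabla\phi(\delta^*))$, and $\prox_{\alpha_jc}$ is $(1+\alpha_j\mu)^{-1}$-Lipschitz. Thus
\[
v_{j+1}\le\frac{v_j+\alpha_j^2S^2}{(1+\alpha_j\mu)^2}=\frac{(j+1)^2v_j+S^2/\mu^2}{(j+2)^2}.
\]
By induction, $v_j\le S^2/(\mu^2(j+1))$. In particular, $\sum_{j<J}v_j\le\sigma^2\kappa^2\log(eJ)$.

The function minimized in step $j$ is strongly convex with modulus $\mu+1/\alpha_j=1/\alpha_{j+1}$. Comparing its minimizer $\delta_{j+1}$ with $\delta^*$, and using the Lipschitz bound on $\phi$, gives
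\[
F^*-F(\delta_{j+1})\le(S+\|g_j\|)\|\delta_{j+1}-\delta^*\|+\frac{\|\delta_j-\delta^*\|^2}{2\alpha_j}-\frac{\|\delta_{j+1}-\delta^*\|^2}{2\alpha_{j+1}}.
\]
Summing and taking expectations,
\[
\sum_{j=1}^J\tE[F^*-F(\delta_j)]\le2S\sum_{j=1}^J\sqrt{v_j}+\frac{S^2}{2\mu}\le\frac{5S^2\sqrt J}\mu.
\]
Apply Lemma~\ref{lem:change} with $H=\min_{1\le j\le J}(F^*-F(\delta_j))$, $h=5S^2/(\mu\sqrt J)$ and $\Lambda=\kappa^2\log(eJ)$.\qed

\section{Proofs of Corollary~\ref{cor:restart} and Theorem~\ref{thm:train}}\label{app:train}

\begin{proof}[Proof of Corollary~\ref{cor:restart}]
The probability that no candidate is within $\eps/3$ of $F^*$ is at most $e^{-K\pi}\le\eps/(3RS)$. The origin is always within $RS$. So the best candidate has expected gap at most $2\eps/3$.

Each of the $M$ estimates has variance at most $\eps^2/(36M)$. The largest estimation error therefore has expectation at most $\eps/6$, and selecting by the estimates loses at most twice this amount. This proves $\E[F^*-F(\hat\delta)]\le\eps$.

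The number of calls is at most $38M^2(1+V^2/\eps^2)$. In the general case, take $J=\lceil(18RS/\eps)^2\rceil$ and $\pi=\frac14e^{-6JR^2/\sigma^2}$. In the strongly convex case, take $J=\lceil(15RS/\eps)^2\rceil$ and $\pi=\frac14(eJ)^{-\kappa^2}$. Substitution gives the two bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
Condition on $x_t=x$, and let $w$ be the mean of the parameter gradient used at step $t$. For every $y\in\cX$, formula \eqref{eq:dual}, $L$-smoothness and Corollary~\ref{cor:restart} give
\begin{equation}\label{eq:subgrad}
\Phi(y)\ge\E\,F_{y,\zeta}(\hat\delta)\ge\Phi(x)-\tilde\eps+\langle w,y-x\rangle-\frac L2\|y-x\|^2.
\end{equation}

(i) We follow the argument of \citet{davis}. Let $y$ attain the minimum in $\Phi_*(x)$, so that $\nabla\Phi_*(x)=2L(x-y)$. The minimized function is $L$-strongly convex, and hence $\Phi(x)\ge\Phi(y)+\frac32L\|y-x\|^2$. With \eqref{eq:subgrad}, this gives $\langle w,y-x\rangle\le\tilde\eps-L\|y-x\|^2$. Since projection is nonexpansive,
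\[
\E\,\Phi_*(x_{t+1})\le\Phi(y)+L\,\E\|x_{t+1}-y\|^2
\le\Phi_*(x)-\frac\gamma2\|\nabla\Phi_*(x)\|^2+2L\gamma\tilde\eps+L\gamma^2G^2.
\]
Summing over $t$ yields
\[
\E\|\nabla\Phi_*(x_{\tilde t})\|^2\le\frac{2\Delta}{\gamma T}+4L\tilde\eps+2L\gamma G^2\le\eps^2.
\]

(ii) For convex losses, \eqref{eq:subgrad} holds without its last term. If $y$ minimizes $\Phi$, then
\[
\E\|x_{t+1}-y\|^2\le\|x-y\|^2-2\gamma\big(\Phi(x)-\Phi(y)-\tilde\eps\big)+\gamma^2G^2.
\]
Summing gives $\E\,\Phi(x_{\tilde t})-\Phi(y)\le GD/\sqrt T+\tilde\eps\le\eps$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

For a symmetric $k\times k$ matrix $A$, let $\val(A)=\max_{y\in\{\pm1\}^k}y^\top Ay/k$. The following consequence of Gap-ETH is standard. We include a proof because we need the bound on the spectral norm.

\begin{lemma}\label{lem:gap}
Under Gap-ETH there are $a_1,\omega\in(0,1)$ such that no randomized algorithm with running time $O(e^{a_1k})$ distinguishes $\val(A)\ge t+\omega$ (\emph{yes}) from $\val(A)\le t-\omega$ (\emph{no}) with probability $2/3$. Here $A$ has zero diagonal, $\|A\|\le1$ and $t\in[0,1-\omega]$.
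\end{lemma}

\begin{proof}
Take a formula with $m$ clauses. Give each clause private copies of its three variables and one auxiliary variable. If $b_1,b_2,b_3\in\{0,1\}$ are its literal values and $b_0\in\{0,1\}$ is the auxiliary value, its score is
\[
b_1+b_2+b_3-b_1b_2-b_1b_3-b_2b_3+b_0(b_1+b_2+b_3-2).
\]
The maximum over $b_0$ is one if the clause is satisfied and zero otherwise.

Encode the $4m$ variables by signs $y$. If an original variable has $n_v$ copies with mean $\bar y_v$, subtract $n_v(1-\bar y_v^2)$ from the total score. This penalty vanishes when the copies agree, and it is at least the number of minority copies. By majority rounding, the maximum score equals the maximum number of satisfiable clauses.

On the cube, the score is a constant plus $y^\top A_0y+\langle v,y\rangle$, where $A_0$ has zero diagonal. The clauses contribute disjoint bounded blocks and the penalties contribute an orthogonal projection. Hence $\|A_0\|\le C$ and $\|v\|_\infty\le C$.

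Introduce $4m$ more signs and multiply the linear term by their mean. The maximum is unchanged, because $y^\top A_0y$ is even. The new block has norm $O(\|v\|/\sqrt m)=O(1)$. Dividing by a constant gives $A$, with $k=8m\le8D_0n$ and a constant gap in $\val(A)$. Since $\val(A)\in[0,1]$, thresholds outside $[0,1-\omega]$ give trivial instances.
\end{proof}

In the reductions below, real numbers may be rounded to polynomially many bits without affecting the gaps. Success probabilities are amplified by repetition.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first construct a symmetric matrix $\bar A$ with $\|\bar A\|\le1$, a constant $\omega'>0$ and $t'\in[0,1-\omega']$ such that
\begin{equation}\label{eq:qgap}
\max_{\delta\in\cC}\frac{\delta^\top\bar A\delta}{R^2}\ge t'+\omega'\ \text{ in the yes case},\qquad
\max_{\delta\in\cC}\frac{\delta^\top\bar A\delta}{R^2}\le t'\ \text{ in the no case}.
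\end{equation}

\emph{Step 1: the sets $\cC_p$.} We reward the Euclidean norm to force nearly Boolean solutions, in the spirit of \citet{bv}. Let $d=k$ and $\delta=Ry/\sqrt k$. Then $\|y\|^2\le k$ on $\cC_p$, and every sign vector is feasible. Put $\rho^2=\|y-\sgn y\|^2/k$ and $c_p=1-2/p$.

For finite $p$ and $z\ge0$, Bernoulli's inequality gives
\[
1+\tfrac2p(z^p-1)-c_p(z-1)^2-z^2=\tfrac{2z}p\big(z^{p-1}-(p-1)z+p-2\big)\ge0.
\]
Averaging over $z=|y_i|$ yields $\|y\|^2/k\le1-c_p\rho^2$. For $p=\infty$, the same bound follows from $z^2\le1-(1-z)^2$ on $[0,1]$. For $K>0$ we obtain
\[
\frac{y^\top(A+KI)y}k\le\val(A)+2\rho+K-Kc_p\rho^2\le\val(A)+K+\frac1{Kc_p}.
\]
A sign vector attains $\val(A)+K$. So $K=1/(c_p\omega)$ and $\bar A=(A+KI)/(1+K)$ give \eqref{eq:qgap}, with $t'=(t+K)/(1+K)$ and $\omega'=\omega/(1+K)$.

\emph{Step 2: the set $\cC_2^+$.} Let $d=2k$ and $\delta=R(u,v)/\sqrt k$, where $u,v\ge0$ and $\|u\|^2+\|v\|^2\le k$. Put $y=u-v$, so that $\|y\|^2\le k$. Let $\Pi$ be the projection orthogonal to the all-ones vector, and define
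\[
P=4\langle u,v\rangle+\|\Pi(u+v)\|^2,\qquad B=y^\top(A+I)y-KP.
\]
The positive and negative parts of an optimal sign vector give $P=0$ and $B/k=\val(A)+1$.

For general $(u,v)$, let $\lambda\le1$ be the mean of the $|y_i|$, and put $\rho^2=\|y-\lambda\sgn y\|^2/k=\|\Pi|y|\|^2/k$. Since $(u_i+v_i-|y_i|)^2\le4u_iv_i$, we have $\rho^2\le2P/k$. Hence
\[
\frac Bk\le\lambda^2(\val(A)+1)+4\rho-\frac{K\rho^2}2\le\val(A)+1+\frac8K.
\]
Take $K=8/\omega$. The matrix of the form $B$ has norm at most $4+4K$. Dividing by this number gives \eqref{eq:qgap}, with $t'=(t+1)/(4+4K)$ and $\omega'=\omega/(4+4K)$.

\emph{Step 3: the loss.} Let $q(z)=(z^\top\bar Az-\tr\bar A)/\sqrt d$ and $\theta=R^2/\sqrt d$. For $\|\delta\|\le R\le\sqrt d$,
\[
\E\|\nabla q(\delta+Z)\|^2\le\frac{4(R^2+d)}d\le8,\qquad
\Var q(\delta+Z)\le\frac{2d+4R^2}d\le6.
\]
Thus both $\ell=q$ and $\ell=\sig(q)$ satisfy Assumption~\ref{as:inner} with $S=V=3$, where $\sig(z)=1/(1+e^{-z})$. We use the second loss when $\theta\le1$, that is, when $R\le d^{1/4}$.

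In both cases there is a function $\psi$ with $\psi'\ge1/50$ on $[-\theta,\theta]$ and
\begin{equation}\label{eq:link}
\big|\phi(\delta)-\psi(\delta^\top\bar A\delta/\sqrt d)\big|\le\theta/\sqrt d\qquad(\|\delta\|\le R).
\end{equation}
For $\ell=q$, take $\psi$ to be the identity. For the sigmoid, take $\psi(s)=\E\sig(q(Z)+s)$ and write
\[
q(\delta+Z)=q(Z)+\frac{\delta^\top\bar A\delta}{\sqrt d}+\frac{2\delta^\top\bar AZ}{\sqrt d}.
\]
Expand $\sig$ to first order in the last term. The linear part has mean zero, because that term is odd in $Z$ and $q$ is even. The remainder has mean absolute value at most $2\|\sig''\|_\infty R^2/d\le\theta/\sqrt d$. Finally, $\Pr(|q(Z)|\le2)\ge1/2$ by Chebyshev's inequality, so $\psi'\ge\frac12\sig'(3)>1/50$ on $[-1,1]$.

\emph{Step 4: the reduction.} Let $a=\omega'/1000$, so that $\eps=a\theta$, and put $v_0=\psi(\theta t')+10\eps$. By \eqref{eq:qgap} and \eqref{eq:link}, for large $d$ we have $F^*\ge v_0+9\eps$ in the yes case and $F^*\le v_0-9\eps$ in the no case.

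Since $\eps\ge a/\sqrt d$, sampling estimates $v_0$ and any value of $\phi$ to within $\eps$ in polynomial time. An $\eps$-maximizer therefore decides the instance. Because $R^4/\eps^2=d/a^2\le2k/a^2$, the choice $a'=a_1a^2/4$ contradicts Lemma~\ref{lem:gap}.

For the training problem, let $\hat v\in[0,1]$ be the estimate of $v_0$ in the sigmoid case, and use the loss $x\sig(q(\xi))+(1-x)\hat v$ for $x\in[0,1]$. Then $\Phi(x)=\hat v+x(F^*-\hat v)$, and the slope is at least $8\eps$ or at most $-8\eps$. An $\eps$-minimizer lies within $1/8$ of the optimal endpoint, so it also decides the instance.
\end{proof}

\section{Proofs of Theorem~\ref{thm:sinkhorn} and Corollary~\ref{cor:sinkhorn}}\label{app:sinkhorn}

\begin{proof}[Proof of Theorem~\ref{thm:sinkhorn}]
Take an instance $(A,t)$ from Lemma~\ref{lem:gap}. Let $K$ be a large constant depending on $\eta$ and $\omega$. Assume $k\ge K$, and put $\beta=(K/k)^{1/8}\le1$.

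\emph{Step 1: reading a witness through noise.} Let $h(y)=(y^2-1)^2$ and
\[
\tilde h=h-\frac{h''}{2\beta^2}+\frac{h''''}{8\beta^4}.
\]
For a standard normal $Z_1$, we have $\E\,\tilde h(y+Z_1/\beta)=h(y)$. For $z\in\R^k$, define
\[
U(z)=\frac1k\sum_{i=1}^k\tilde h(z_i/\beta),\qquad Q(z)=\frac{z^\top Az}{k\beta^2}.
\]
Suppose $z=\beta y+Z$ for an arbitrary $y\in\R^k$. Then $\E\,U=u:=\frac1k\sum_ih(y_i)$. Since $A$ has zero diagonal, $\E\,Q=y^\top Ay/k$.

The Hermite expansion gives
\[
\Var\tilde h(y_i+Z_i/\beta)=\sum_{j=1}^4\frac{h^{(j)}(y_i)^2}{j!\,\beta^{2j}}.
\]
We have $(h')^2\le C(1+h^{3/2})$, and $(h^{(j)})^2\le C(1+h)$ for $j\ge2$. Also $\sum_ih(y_i)^{3/2}\le(ku)^{3/2}$ and $\|y\|^2\le k(1+\sqrt u)$. Therefore
\begin{align}
\Var U&\le C\Big(\frac{1+u}{k\beta^8}+\frac{u^{3/2}}{\sqrt k\,\beta^2}\Big)\le\frac{C(1+u)^2}{\sqrt K},\label{eq:varU}\\
\Var Q&\le\frac{4\|y\|^2}{k^2\beta^2}+\frac2{k\beta^4}\le\frac{C(1+u)}K.\label{eq:varQ}
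\end{align}

\emph{Step 2: the test.} Let $u_0=\omega^2/72$ and $\mathcal T=\{z:U(z)\le u_0,\ Q(z)\ge t\}$. Each probability bound below follows from Chebyshev's inequality, \eqref{eq:varU} and \eqref{eq:varQ}, once $K$ is large enough.

In the yes case, an optimal sign vector has $u=0$ and $\E\,Q\ge t+\omega$. So $\Pr(z\in\mathcal T)\ge1-\eta/2$.

In the no case, consider any $y\in\R^k$. If $u\ge2u_0$, then $\Pr(U\le u_0)\le4\Var(U)/u^2\le\eta/2$. If $u<2u_0$, then $\|y-\sgn y\|^2\le ku$ gives
\[
\E\,Q\le\val(A)+2\sqrt u+u\le t-\omega/2,
\]
and so $\Pr(Q\ge t)\le\eta/2$. Thus every shift passes the test with probability at most $\eta/2$.

\emph{Step 3: matching the Sinkhorn radius.} Add $k'=\lceil1/\eta\rceil k$ coordinates $z'$. Set $d=k+k'$, $R=\beta\sqrt{k'}-\sqrt{2/\eta}$ and
\[
\ell(z,z')=\mathbf 1\{z\in\mathcal T\text{ or }0\le z_1\le\eta\}\cdot\mathbf 1\Big\{\sum_iz_i'\ge R\sqrt{k'}\Big\}.
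\]
The slab $\{0\le z_1\le\eta\}$ has probability at least $\eta/5$ without a shift, and at most $\eta/2$ under any shift. Hence $\E\,\ell(Z)$ lies between $\frac\eta5\Pr(Z_1\ge R)$ and $\Pr(Z_1\ge R)$. This gives $\log\E\,\ell(Z)=-R^2/2+O(\log R)$, as required for large $k$.

In the no case, $\phi\le\eta$ everywhere. In the yes case, take $\delta=\beta(y,\mathbf 1)$ for an optimal sign vector $y$. Each factor of $\ell$ vanishes with probability at most $\eta/2$, so $\phi(\delta)\ge1-\eta$. For large $k$,
\[
\sqrt d\,\|\delta\|_\infty=\beta\sqrt{k+k'}\le\sqrt{1+\eta}\,\beta\sqrt{k'}\le(1+\eta)R.
\]
Finally, $R=\Theta(k^{3/8})$. For small enough $a$, an algorithm with running time $O(\exp(aR^{8/3}))$ contradicts Lemma~\ref{lem:gap}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sinkhorn}]
Write $p=\E\,\ell(Z)=e^{-R^2/2+O(R)}$.

(i) Every density ratio $w$ satisfies $\ell w\le N^{1-\eta}\ell+f(w)$. So $\Psi_0\le N^{1-\eta}p=o(1)$. For $w=d\nu_\delta/d\nu$ we have $D_f(\nu_\delta|\nu)\le\nu_\delta(w>N^{1-\eta})$. Under $\nu_\delta$, the variable $\log w$ is normal with mean $\|\delta\|^2/2$ and variance $\|\delta\|^2$. If $\|\delta\|\le(1-\eta)R$, the threshold $(1-\eta)R^2/2$ exceeds this mean by at least $\eta R/2$ standard deviations. The divergence is therefore $o(1)$, uniformly in $\delta$.

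(ii) We have $\Psi_0=\tau\log(1-p+pe^{1/\tau})=1-\tau R^2/2+o(1)=s+o(1)$. In the attackable case, the Wasserstein value is at least $1-\eta-(1-s)(1+\eta)^2\ge s-4\eta$. In the robust case it is at most $\sup\phi\le\eta$.
\end{proof}

\end{document}
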